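\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\oD}{\overline{D}}
\allowdisplaybreaks
\begin{document}

\title{Timely Status Updates under Unknown and Time-Varying Delay:
The Minimax Regret for Every Variation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends status updates over a channel with random delay, and pays for the Age of Information (AoI) at the receiver and for each sample. When the delays are bounded and i.i.d.\ with an unknown distribution, a Robbins-Monro sampler is known to have optimality gap $\mathcal{O}(\ln K/K)$ after $K$ samples. We replace boundedness by a fourth moment bound and let the distribution depend arbitrarily on time. Regret is measured over $T$ units of clock time, against the best causal policy that knows all present and future distributions. For every generalized variation budget we determine the minimax regret up to constant factors. One algorithm attains it with $\mathcal{O}(\ln T)$ memory, knowing neither the budget nor $T$. The minimax regret is $\Theta(\ln T)$ for a static channel, where the algorithm also keeps the $\mathcal{O}(\ln K/K)$ gap. It is $\Theta(s\ln(eT/s))$ for $s$ change points and $\Theta(\ln T+V^{2/3}T^{1/3})$ for total variation $V$. Under a $q$-variation budget the rate has a transition at $q=2$, beyond which the main loss comes from not knowing the favorable sampling instants.
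\end{abstract}

\section{Introduction}
A remote monitor is useful only while its data are fresh. Freshness is commonly quantified by the Age of Information (AoI) \cite{kaul}, which is the age of the newest sample delivered so far. A sensor that wants to keep the AoI small must adapt its sampling times to the network delay. The delay distribution is rarely known, and it moves with the traffic load.

For i.i.d.\ delays with a known distribution, the optimal sampler has a threshold form \cite{yates,sun}. After each delivery, it waits until the age reaches a level determined by the distribution.

For an unknown distribution, Tang, Chen, Sun, Wang and Song \cite{tang22} learn this level by a Robbins-Monro recursion \cite{rm,neely}. Their main result \cite[Theorem 3]{tang22} is an optimality gap of $\mathcal{O}(\ln K/K)$ after $K$ samples, for bounded i.i.d.\ delays. The journal version \cite{tang23} proves a minimax lower bound of the same order and names piecewise stationary delays as future work. Convergent online samplers are also available for general age penalties \cite{tsai} and for other queueing models \cite{inoue}. All these guarantees concern a fixed distribution. With step sizes of order $1/k$, the expected movement of the threshold between samples $K$ and $(1+\epsilon)K$ is $\mathcal{O}(\epsilon)$, so a late change is followed very slowly. Zhang \emph{et al.} \cite{zhang} therefore restart the recursion whenever a Kolmogorov-Smirnov test detects a change. Their model is the closest to ours. They evaluate the method by simulation and give no regret bound. Regret bounds for non-stationary AoI problems have been obtained in slotted systems, with varying costs \cite{tripathi} or varying success probabilities \cite{wang26}.

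Learning under a variation budget is well studied outside the AoI literature \cite{besbes,baby,huang,gafni}. In particular, the rate $V^{2/3}T^{1/3}$ appears, up to logarithms, in the forecasting of a sequence of total variation $V$ under sub-Gaussian noise \cite{baby}. These results do not settle the sampling problem. Here each decision shifts all later sampling times, and so changes which distributions the sensor meets. An informed sensor can also aim at instants when the channel is fast. Finally, the learning signal is quadratic in the delay and may have no moment beyond the second.

We extend \cite[Theorem 3]{tang22} to unbounded, time-varying delays and show that the extension is tight:
\begin{itemize}
\item We express the cost of any causal policy over a clock-time horizon through per-frame losses, with an explicit error (Theorem~\ref{thm:reduce}). This also locates the cost of the best informed policy.
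\item We give a multiscale Robbins-Monro sampler and bound its regret by an explicit function $\Psi_T(\phi)$, simultaneously for all horizons $T$ and all variation budgets $\phi$ (Theorem~\ref{thm:upper}). On a static channel it has gap $\mathcal{O}(\ln K/K)$ under a fourth moment bound (Corollary~\ref{cor:iid}). This covers the log-normal delays simulated in \cite{tang22}, which the theorem there excludes.
\item We prove that, for every $\phi$, no policy improves on $\Psi_T(\phi)$ by more than a constant factor (Theorem~\ref{thm:lower}). The constants depend on neither $\phi$ nor $T$.
\end{itemize}

\section{Problem Formulation}
\subsection{System Model}
Packet $k$ is sampled at time $S_k$, with $S_1=0$. It is delivered and acknowledged at time $S_k+D_k$. The sensor then waits for $W_k\ge0$ and samples again. Frame $k$ is the interval $[S_k,S_{k+1})$, of length $L_k=D_k+W_k$. As in \cite{tang22}, a (causal) \emph{policy} chooses $W_k$ as a measurable function of $D_1,\dots,D_k$; we also allow an independent random seed. Let $\mathcal{F}_k$ be generated by these variables, and write $\E_k=\E[\,\cdot\,|\mathcal{F}_{k-1}]$.

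A \emph{channel} is a measurable family $\sP=(\sP_t)_{t\ge0}$ of distributions on $[0,\infty)$. Given $\mathcal{F}_{k-1}$, the delay $D_k$ has distribution $\sP_{S_k}$. A constant family gives the model of \cite{tang22}, and a piecewise constant family gives that of \cite{zhang}. Following \cite{tang22}, we assume that a positive lower bound on the mean delay is known, and we take it as the unit of time.

\begin{assu}\label{as:mom}
For a known $M>1$ and all $t$, we have $\oD(t):=\E_{\sP_t}[D]\ge1$ and $\E_{\sP_t}[D^4]\le M$.
\end{assu}

All channels below satisfy Assumption~\ref{as:mom}. Each sample has a known price $C\ge0$. The symbols $c,c',c_1$ denote positive constants that depend only on $(C,M)$, and $c,c'$ may change from line to line. We put
\[\Gamma:=(2C+\sqrt M)^{1/2}>1,\qquad \sigma:=\Gamma^2 .\]

\subsection{Age of Information}
The AoI is $A(t)=t-\max\{S_k:S_k+D_k\le t\}$, with $A(t)=t$ before the first delivery. With $L_0=0$, its integral over frame $k$ is
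\begin{equation}\label{eq:area}
X_k=L_{k-1}D_k+\tfrac12L_k^2 .
\end{equation}

\subsection{Optimization Problem Formulation}
Fix a horizon $T\ge2$, and let $N$ be the number of samples taken in $[0,T)$. The cost of a policy $\pi$ is
\[J_T(\pi,\sP):=\E\Big[\int_0^TA(t)\,\mathsf{d}t+CN\Big].\]
The benchmark is $J_T^*(\sP):=\inf_\pi J_T(\pi,\sP)$. The policies in this infimum may depend on $T$ and on the whole family $\sP$, and they need not use thresholds.

\begin{pb}\label{pb:main}
Find a policy that knows neither $\sP$ nor $T$ and minimizes the worst case, over a class of channels, of
\[\Reg_T(\pi,\sP):=J_T(\pi,\sP)-J_T^*(\sP).\]
\end{pb}
The gap in time average cost is $\Reg_T/T$. The classes are specified in Definition~\ref{def:class}.

\section{Problem Resolution}
We start by assigning a loss to each frame, and we use it to analyze the informed benchmark. The online algorithm and its guarantees follow.

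\subsection{A Frame-by-Frame Reformulation}
The Robbins-Monro residual of \cite{tang22}, at threshold $\gamma$ and delay $d$, is
\[\xi(\gamma,d):=\tfrac12\max\{d,\gamma\}^2+C-\gamma\max\{d,\gamma\}
=C-\tfrac12\gamma^2+\tfrac12\big((d-\gamma)^+\big)^2 .\]

\begin{lemma}\label{lem:root}
The function $\Phi_t(\gamma):=\E_{\sP_t}[\xi(\gamma,D)]$ has a unique root $\gamma^*(t)\ge0$. It satisfies $\gamma^*(t)\in[\frac12,\Gamma]$, and $\oD(t)\le\Gamma$. For every $\gamma\in[0,\Gamma]$ there is $m\in[1,2\Gamma]$ such that
\begin{equation}\label{eq:slope}
\Phi_t(\gamma)=m\,(\gamma^*(t)-\gamma),\qquad\text{and}\qquad \E_{\sP_t}[\xi(\gamma,D)^2]\le\sigma^2 .
\end{equation}
Both $\gamma^*(t)$ and $\oD(t)$ are $1$-Lipschitz functions of $\sP_t$ in the Wasserstein-$2$ distance.
\end{lemma}
The proof is in Appendix~\ref{app:root}.

Write $\gamma_k^*=\gamma^*(S_k)$ and $h^*(t)=\gamma^*(t)+\oD(t)$. The \emph{loss} of frame $k$ is
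\[G_k:=\tfrac12(L_k-\gamma_k^*)^2-\tfrac12\big((D_k-\gamma_k^*)^+\big)^2 .\]
It is nonnegative because $L_k\ge D_k$. We will use three properties:
\begin{subequations}
\begin{align}
&\E_k[\tfrac12L_k^2+C]=\E_k[G_k+\gamma_k^*L_k],\label{eq:G1}\\
&G_k\le\tfrac12(\gamma-\gamma_k^*)^2\quad\text{if }L_k=\max\{D_k,\gamma\},\label{eq:G2}\\
&G_k\ge\tfrac18W_kL_k\quad\text{if }W_k\ge2\Gamma.\label{eq:G3}
\end{align}
\end{subequations}
Identity \eqref{eq:G1} restates $\Phi_{S_k}(\gamma_k^*)=0$. Inequality \eqref{eq:G2} is clear when $D_k<\gamma$, and otherwise it follows from $G_k=\frac12((\gamma_k^*-D_k)^+)^2$. For \eqref{eq:G3}, factoring the difference of squares gives $G_k\ge\frac12(W_k-\Gamma)(L_k-\Gamma)$.

\subsection{The Offline Benchmark with Known $\sP$}
We measure the movement of the channel through two scalars only:
\[\rho(s,t):=\min\big\{1,\ |\gamma^*(s)-\gamma^*(t)|+|\oD(s)-\oD(t)|\big\}.\]
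This is a pseudometric, and each of the two differences is at most $\Gamma\rho(s,t)$. By Lemma~\ref{lem:root}, $\rho(s,t)$ is at most twice the Wasserstein-$2$ distance between $\sP_s$ and $\sP_t$. For an interval $I$, let $\omega(I)$ be the $\rho$-diameter of $I\cap[0,T]$, or zero if this set is empty. Put
\[\Lambda_T:=\sum_{j=0}^{\lceil T\rceil-1}\omega([j,j+1]).\]

Replacing each $W_k$ by $\min\{W_k,(T-S_k-D_k)^+\}$ preserves causality and the cost $J_T$. Among frames $1,\dots,N$ it affects only the last. Let $\mathcal{G}_T(\pi):=\E\sum_{k\le N}G_k$, computed after this \emph{cut}.

\begin{theorem}\label{thm:reduce}
For every channel and every policy,
\[\Big|J_T(\pi,\sP)-\int_0^Th^*(t)\,\mathsf{d}t-\mathcal{G}_T(\pi)\Big|\le\tfrac12\mathcal{G}_T(\pi)+c(1+\Lambda_T).\]
\end{theorem}

\begin{corollary}\label{cor:reduce}
We have $|J_T^*(\sP)-\int_0^Th^*(t)\mathsf{d}t|\le c(1+\Lambda_T)$. Moreover, every policy satisfies
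\begin{equation}\label{eq:sandwich}
\tfrac12\mathcal{G}_T(\pi)-c(1+\Lambda_T)\le\Reg_T(\pi,\sP)\le\tfrac32\mathcal{G}_T(\pi)+c(1+\Lambda_T).
\end{equation}
\end{corollary}
Both statements are proved in Appendix~\ref{app:reduce}.

\subsection{Proposed Online Algorithm}
A \emph{block} is either $[0,1)$ or an interval $I=[i2^j,(i+1)2^j)$ with integers $i\ge1$ and $j\ge0$. In the latter case, $I^-$ denotes the interval of the same length immediately to the left of $I$. Each block carries a candidate threshold $v_I$ and a weight $w_I$. Let $\eta=1/(20\sigma^2)$, $v_{[0,1)}=\frac12$ and $w_{[0,1)}=1$. The multiscale policy $\pi_{\mathrm{ms}}$ consists of four rules.
\begin{subequations}
\begin{itemize}
\item \emph{Candidates.} Let $d_1,\dots,d_\nu$ be the delays of the packets sampled in $I^-$. Starting from $x_1=\frac12$, compute
\begin{equation}\label{eq:rm}
x_{n+1}=\Big[x_n+\frac{2}{n+1}\,\xi(x_n,d_n)\Big]_{1/2}^{\Gamma},
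\end{equation}
where the bracket denotes projection onto $[\frac12,\Gamma]$. Set $v_I=x_{\nu+1}$.

\item \emph{Hand-over.} When a block $I\ne[0,1)$ starts, its weight is one third of the total weight of those blocks $I'$ that end at that instant and have $|I'|/|I|\in\{\frac12,1,2\}$.

\item \emph{Waiting.} In frame $k$, use
\begin{equation}
\gamma_k=\frac{\sum_{I\ni S_k}w_Iv_I}{\sum_{I\ni S_k}w_I},\qquad W_k=(\gamma_k-D_k)^+ .
\end{equation}

\item \emph{Reweighting.} Let $\xi_k=\xi(\gamma_k,D_k)$. Multiply the weight of each block $I\ni S_k$ by
\begin{equation}\label{eq:factor}
f_k(I)=1+\eta(v_I-\gamma_k)\xi_k+\tfrac12\eta^2(v_I-\gamma_k)^2(\xi_k^2-\sigma^2).
\end{equation}
Then carry out, in order, the hand-overs at the integer times in $(S_k,S_{k+1}]$.
\end{itemize}
\end{subequations}
The factors \eqref{eq:factor} are positive by \eqref{eq:logf} below. Hence $\gamma_k\in[\frac12,\Gamma]$ is well defined, and it is $\mathcal{F}_{k-1}$-measurable. At most $1+\log_2t$ blocks contain a time $t\ge1$, and all intervals $I^-=[0,2^j)$ share one run of \eqref{eq:rm}. The policy therefore stores $\mathcal{O}(\ln t)$ numbers. It uses $\mathcal{O}(\ln t)$ operations per sample, plus amortized $\mathcal{O}(1)$ per unit of time.

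The ingredients have the following origins. Recursion \eqref{eq:rm} is that of \cite{tang22,neely} with a different step constant. Passing weight between experts and running experts on geometric time scales come from \cite{herbster,hazan,veness,daniely}. Scoring all candidates by one gradient with a quadratic correction follows MetaGrad \cite{metagrad}. The use of $1+x+x^2/2$ in place of $e^x$ under a variance bound is Catoni's \cite{catoni}.

\subsection{Theoretic Analysis}
We describe budgets by the classical notion of generalized variation \cite{orlicz}.

\begin{definition}\label{def:class}
A \emph{budget} is any nondecreasing function $\phi:[0,1]\to[0,\infty]$ with $\phi(0)=0$. The class $\mathcal{P}_T(\phi)$ consists of the channels for which
\[\sum_{i=1}^n\phi\big(\rho(t_{i-1},t_i)\big)\le1\quad\text{for all $n$ and all }0\le t_0<\dots<t_n\le T.\]
A pair $(n,a)$ is \emph{admissible} if $n\in\{1,\dots,\lfloor T\rfloor\}$, $a\in(0,1]$ and $n\phi(a)\le1$. With $\sup\emptyset=0$, define
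\begin{equation}\label{eq:Psi}
\Psi_T(\phi):=\ln T+\sup_{(n,a)\text{ admissible}}\Big\{n\ln\Big(1+\frac{Ta^2}{n}\Big)+na\Big\}.
\end{equation}
\end{definition}

An admissible pair describes $n$ changes of size $a$ that the budget can afford. The first term in braces is the price of learning the threshold again after each change. The second is what an informed sensor gains by sampling at favorable instants. Our main results are the next two theorems.

\begin{theorem}\label{thm:upper}
For every $T\ge2$, every budget $\phi$ and every $\sP\in\mathcal{P}_T(\phi)$, the policy $\pi_{\mathrm{ms}}$ satisfies
\begin{subequations}
\begin{align}
\E\sum_{k\le N}(\gamma_k-\gamma_k^*)^2&\le c\,\Psi_T(\phi),\label{eq:track}\\
\Reg_T(\pi_{\mathrm{ms}},\sP)&\le c\,\Psi_T(\phi).\label{eq:upper}
\end{align}
\end{subequations}
\end{theorem}

\begin{theorem}\label{thm:lower}
There is $T_0=T_0(C,M)$ such that, for every $T\ge T_0$ and every budget $\phi$,
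\[\inf_\pi\sup_{\sP\in\mathcal{P}_T(\phi)}\Reg_T(\pi,\sP)\ge c'\,\Psi_T(\phi).\]
The policy may know $T$ and $\phi$. The bound holds already for piecewise constant channels with delays at most $\Gamma+1$.
\end{theorem}

On a static channel we obtain the rate of \cite{tang22}, both in clock time and in the frame-based metric used there.

\begin{corollary}\label{cor:iid}
Suppose that the delays are i.i.d., so that the constant $h^*$ is the optimal long-run average cost. Under $\pi_{\mathrm{ms}}$, for all $T\ge2$ and $K\ge1$,
\[\frac{J_T}{T}-h^*\le c\,\frac{\ln T}{T},\qquad
\frac{\E\sum_{k\le K}(X_k+C)}{\E\sum_{k\le K}L_k}-h^*\le c\,\frac{1+\ln K}{K}.\]
If $I$ is the longest block containing $t\ge1$, the stationary policy with threshold $v_I$ has expected long-run gap at most $c/t$.
\end{corollary}

The last statement corresponds to the $\mathcal{O}(1/K)$ bound in \cite[Theorem 3]{tang22}. It concerns a stored candidate, and we do not claim it for the mixture $\gamma_K$. For bounded delays, Remark~\ref{rem:unknown} shows that knowledge of $M$ can be replaced by the second moment bound assumed in \cite{tang22}.

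Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:iid} are proved in Appendices~\ref{app:upper}, \ref{app:lower} and \ref{app:iid}.

\section{Examples}
By Theorems~\ref{thm:upper} and \ref{thm:lower}, finding the minimax regret of a class amounts to evaluating \eqref{eq:Psi}. In the table, $s$ is an integer in $[1,T]$, $0<V\le T$ and $0<\delta\le1$. The constants in the $q$-variation rows may depend on $q$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Class & $\phi(a)$ for $a>0$ & Order of the minimax regret\\
\hline
Static & $\infty$ & $\ln T$\\
At most $s$ changes & $1/s$ & $s\ln(eT/s)$\\
Total variation at most $V$ & $a/V$ & $\ln T+V^{2/3}T^{1/3}$\\
$q$-variation, $0<q\le2$ & $a^q/V$ & $\ln T+T(V/T)^{2/(q+2)}$\\
$q$-variation, $q\ge2$ & $a^q/V$ & $\ln T+T(V/T)^{1/q}$\\
Arbitrary motion with $\rho\le\delta$ & $0$ if $a\le\delta$, else $\infty$ & $\ln T+\delta T$\\
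\hline
\end{tabular}
\end{center}

The first row has no admissible pair. The expression in braces in \eqref{eq:Psi} increases in both $n$ and $a$. Its supremum is thus attained at $(s,1)$ in the second row and at $(\lfloor T\rfloor,\delta)$ in the last row.

For the remaining rows, admissibility means $na^q\le V$. Put $\beta=q/(q+2)$. The inequality $\ln(1+x)\le x^\beta/\beta$ gives
\[n\ln(1+Ta^2/n)\le\beta^{-1}(na^q)^{2/(q+2)}T^\beta\le\beta^{-1}T(V/T)^{2/(q+2)}.\]
Also, $na\le T(V/T)^{1/q}$ if $q\ge1$, and $na\le V$ if $q<1$. This proves the upper estimates. For the lower estimates with $q\ge2$, take $n=\lfloor T\rfloor$ and $a=(V/T)^{1/q}$. With $q\le2$, take $a=(V/T)^{1/(q+2)}$ and $n=\lfloor Ta^2\rfloor$; if this $n$ is zero, the term $\ln T$ dominates.

In particular, the time average gap stays $\mathcal{O}(\ln T/T)$ under any fixed number of changes, whatever their sizes and spacing. For $q>2$, the timing term $na$ determines the exponent.

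\section{Conclusions}
We determined the minimax regret of AoI-optimal sampling under unknown, unbounded and time-varying delays, for every variation budget and up to constants that depend only on $(C,M)$. A single multiscale Robbins-Monro policy attains all these rates, including the logarithmic rate of the static case. We have not optimized the constants. As in \cite{tang22}, both the learner and the benchmark wait for each acknowledgment before sampling again.

\appendices
\section{Proof of Lemma~\ref{lem:root}}\label{app:root}
\begin{IEEEproof}
We have $\oD(t)\le M^{1/4}\le\Gamma$ and $\Phi_t'(\gamma)=-\E[\max\{D,\gamma\}]$. This derivative is at most $-1$ everywhere, and at least $-2\Gamma$ on $[0,\Gamma]$. Jensen's inequality gives $\Phi_t(\frac12)\ge0$, and $\E[D^2]\le\sqrt M$ gives $\Phi_t(\Gamma)\le0$. This locates the root, and the mean value theorem gives the first part of \eqref{eq:slope}. For the second part,
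\[\|\xi(\gamma,D)\|_2\le C+\tfrac12\Gamma^2+\tfrac12\sqrt M=\sigma .\]

The root is the fixed point of the nonincreasing map $\gamma\mapsto(2C+\|(D-\gamma)^+\|_2^2)^{1/2}$. If $D$ is replaced by a coupled variable $D'$, this map moves by at most $\|D-D'\|_2$, uniformly in $\gamma$. Its fixed point therefore moves by at most the same amount. The claim for the mean is immediate.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:reduce} and Corollary~\ref{cor:reduce}}\label{app:reduce}
\begin{IEEEproof}
\textit{Step 1: frames near a given time.} We claim that for every policy, every real $t$ and every $y\ge0$,
\begin{equation}\label{eq:cover}
\E\sum_k(D_k+y)^2\,\ind\{S_k\le t+1,\ S_k+D_k+y\ge t\}\le c(y),
\end{equation}
where $c(y)$ depends only on $M$ and $y$.

Since $(d-b)^+\le d^2/(4b)$ for $b>0$, we have $\E_k[\min\{D_k,\sqrt M\}]\ge\frac34$. The sum of $\min\{D_k,\sqrt M\}$ over the frames that start in a given closed unit interval is at most $1+\sqrt M$. The expected number of such frames is thus at most $\frac43(1+\sqrt M)$. In particular $\E[N]<\infty$.

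A frame that starts in $[t-i,t-i+1]$, with $i\ge0$, contributes to \eqref{eq:cover} only if $D_k+y\ge i-1$. By the fourth moment bound, its conditional expected contribution is at most $(1+i)^{-2}$ times a constant depending on $M$ and $y$. Summing over $i$ proves \eqref{eq:cover}.

\textit{Step 2: decomposition of the cost.} We may assume that $\sP_t=\sP_T$ for $t>T$. After the cut, $S_{N+1}=\max\{T,S_N+D_N\}$ and $L_k\le D_k+T$, so all sums below are integrable. The event $\{k\le N\}$ belongs to $\mathcal{F}_{k-1}$, and $\E_k[L_{k-1}D_k]=L_{k-1}\oD(S_k)$. Hence \eqref{eq:area} and \eqref{eq:G1} give
\begin{equation}\label{eq:decomp}
J_T=\mathcal{G}_T+\E\sum_{k\le N}L_k\big(\gamma_k^*+\oD(S_{k+1})\big)-\E[L_N\oD(S_{N+1})]-\E\int_T^{S_{N+1}}A(t)\,\mathsf{d}t .
\end{equation}
The $k$-th summand differs from $\int_{S_k}^{S_{k+1}}h^*$ by at most $2\Gamma L_k\,\omega([S_k,S_{k+1}])$. Both $L_N\oD(S_{N+1})$ and $\int_T^{S_{N+1}}h^*$ are at most $2\Gamma L_N$.

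The last integral in \eqref{eq:decomp} is at most
\[\sum_{k\le N}\big(\tfrac12D_k^2+L_{k-1}D_k\big)\ind\{D_k>T-S_k\}.\]
The quadratic part has expectation at most $c$ by \eqref{eq:cover}. For the other part, use $\E_k[D_k\ind\{D_k>x\}]\le c(1+x)^{-3}$ with $x=T-S_k$. Collecting terms, we obtain
\begin{equation}\label{eq:err}
\Big|J_T-\int_0^Th^*-\mathcal{G}_T\Big|\le c+c_1\E\sum_{k\le N}L_k\beta_k,
\end{equation}
where
\[\beta_k:=\omega([S_k,S_{k+1}])+\big(1+(T-S_{k+1})^+\big)^{-3}\le2 .\]

\textit{Step 3: long and short waits.} Let $y=\max\{2\Gamma,32c_1\}$. If $W_k>y$, then \eqref{eq:G3} gives $c_1L_k\beta_k\le G_k/2$. These frames contribute at most $\mathcal{G}_T/2$ to \eqref{eq:err}.

For integers $0\le j<T$, put $b_j=\omega([j,j+1])+(1+(T-j-1)^+)^{-3}$. Then $\sum_jb_j\le\Lambda_T+c$. By the triangle inequality for $\rho$, $\beta_k$ is at most the sum of $b_j$ over those $j$ for which $[j,j+1]$ meets $[S_k,S_{k+1}]$. If $W_k\le y$, then $L_k\le D_k+y\le(D_k+y)^2$. Exchange the two sums and apply \eqref{eq:cover} with $t=j$. The frames with $W_k\le y$ then contribute at most $c_1c(y)\sum_jb_j$. This proves Theorem~\ref{thm:reduce}.

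\textit{Step 4: the corollary.} Since $\mathcal{G}_T\ge0$, the theorem gives $J_T^*\ge\int_0^Th^*-c(1+\Lambda_T)$. The informed policy $W_k=(\gamma_k^*-D_k)^+$ has $G_k=0$ for $k<N$. The cut lowers its last threshold to a value in $[0,\Gamma]$, so $G_N\le\Gamma^2/2$ by \eqref{eq:G2}. Hence $J_T^*\le\int_0^Th^*+c(1+\Lambda_T)$. Combining these two bounds with the theorem gives \eqref{eq:sandwich}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{IEEEproof}
For an interval $I$, let $3I$ be the closed interval with the same center and three times the length. Call a block \emph{calm} if $|I|=1$ or $|I|\,\omega(3I)^2\le1$, and \emph{rough} otherwise. Let $H_T$ be the number of rough blocks that meet $[0,T)$. We use three lemmas, which are proved in Appendices~\ref{app:cand}--\ref{app:count}.

\begin{lemma}\label{lem:cand}
If a block $I\neq[0,1)$ has left endpoint $s<T$, then
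\[\E[(v_I-\gamma^*(s))^2]\le c\big(|I|^{-1}+\omega(3I)^2\big).\]
\end{lemma}

\begin{lemma}\label{lem:agg}
Let $\mathcal{I}$ be a deterministic finite sequence of consecutive blocks that starts with $[0,1)$ and covers $[0,T)$. Suppose that the lengths of neighbors differ by a factor of at most two. If $I_k\in\mathcal{I}$ is the block containing $S_k$, then
\[\E\sum_{k\le N}(\gamma_k-\gamma_k^*)^2\le c\,|\mathcal{I}|+c\,\E\sum_{k\le N}(v_{I_k}-\gamma_k^*)^2 .\]
\end{lemma}

\begin{lemma}\label{lem:count}
If $\sP\in\mathcal{P}_T(\phi)$, then $\Lambda_T\le8\Psi_T(\phi)$ and $H_T\le25\Psi_T(\phi)$.
\end{lemma}

We construct $\mathcal{I}$ as in the Whitney decomposition \cite{stein}. Every time lies in a calm block of length one, and in only finitely many blocks. Therefore the calm blocks that are maximal under inclusion partition $[0,\infty)$. Let $\mathcal{I}$ consist of those that meet $[0,T)$. The first of them is $[0,1)$.

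Suppose that two neighbors $I,I'\in\mathcal{I}$ had $|I'|\le|I|/4$. The dyadic parent $Q$ of $I'$ would then be adjacent to $I$, with $|Q|\le|I|/2$. This gives $3Q\subset3I\subset[0,\infty)$, so $Q$ is a block, and $|Q|\,\omega(3Q)^2\le|I|\,\omega(3I)^2\le1$. That contradicts the maximality of $I'$. Thus Lemma~\ref{lem:agg} applies to $\mathcal{I}$.

The parent of a member of $\mathcal{I}$ is either a rough block meeting $[0,T)$ or an interval $[0,2^j)$ with $2\le2^j\le2T$. Hence
\begin{equation}\label{eq:size}
|\mathcal{I}|\le2H_T+2\log_2(2T).
\end{equation}

\textit{Proof of \eqref{eq:track}:} Frames of $\pi_{\mathrm{ms}}$ have length at least $\frac12$, so at most $2|I|$ of them start in $I$. For $I\in\mathcal{I}$ with $|I|\ge2$ and left endpoint $s$, Lemma~\ref{lem:cand} and calmness give
\[\E\sum_{k\le N:\,S_k\in I}(v_I-\gamma_k^*)^2\le4|I|\Big(\E[(v_I-\gamma^*(s))^2]+\Gamma^2\omega(3I)^2\Big)\le c .\]
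For $|I|=1$, the left side is at most $2\Gamma^2$. By Lemma~\ref{lem:agg}, the left side of \eqref{eq:track} is then at most $c|\mathcal{I}|$. Now apply \eqref{eq:size} and Lemma~\ref{lem:count}.

\textit{Proof of \eqref{eq:upper}:} Apply \eqref{eq:G2} to each frame, treating the cut frame separately. This gives
\[\mathcal{G}_T(\pi_{\mathrm{ms}})\le\tfrac12\E\sum_{k\le N}(\gamma_k-\gamma_k^*)^2+\tfrac12\Gamma^2 .\]
The claim follows from \eqref{eq:sandwich}, \eqref{eq:track} and Lemma~\ref{lem:count}, since $\Psi_T(\phi)\ge\ln2$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:cand}}\label{app:cand}
\begin{IEEEproof}
Write $\ell=|I|$, $\omega=\omega(3I)$ and $\epsilon_n=x_n-\gamma^*(s)$. Suppose that frame $k$ is the $n$-th frame starting in $I^-$. This event and $x_n$ are determined by $\mathcal{F}_{k-1}$. Put $\delta=\gamma_k^*-\gamma^*(s)$, so that $|\delta|\le\Gamma\omega$. By \eqref{eq:slope},
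\[2\epsilon_n\E_k[\xi(x_n,D_k)]=2m\epsilon_n(\delta-\epsilon_n)\le m(\delta^2-\epsilon_n^2)\le2\Gamma^3\omega^2-\epsilon_n^2 .\]
The projection in \eqref{eq:rm} does not increase the distance to $\gamma^*(s)$. Expanding the square and multiplying by $n(n+1)$ yields
\[n(n+1)\E_k[\epsilon_{n+1}^2]\le(n-1)n\,\epsilon_n^2+4n\Gamma^3\omega^2+4\sigma^2 .\]
Sum over the frames that start in $I^-$. Their number is $\nu\le2\ell$, so telescoping gives
\begin{equation}\label{eq:tele}
\E\big[\nu(\nu+1)(v_I-\gamma^*(s))^2\big]\le c(\ell+\ell^2\omega^2).
\end{equation}

It remains to show that $\nu$ is rarely small. Let $k_0$ be the first index with $S_{k_0}\ge s-\ell$, and let $O=S_{k_0}-(s-\ell)$. Since $L_k\le D_k+\Gamma$, inequality \eqref{eq:cover} with $y=\Gamma$ gives $\E[O]\le c$. Put
\[n_0=\Big\lfloor\frac{\ell}{8\Gamma}\Big\rfloor,\qquad Z=\sum_{k=k_0}^{k_0+n_0-1}\big(D_k-\oD(S_k)\big).\]
Because $\{k_0=k\}\in\mathcal{F}_{k-1}$, the terms of $Z$ are martingale differences, and $\E[Z^2]\le n_0\sqrt M$.

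If $\nu\le n_0$, then $S_{k_0+n_0}\ge s$, and so $\ell\le O+2\Gamma n_0+Z\le O+\ell/4+Z$. By the inequalities of Markov and Chebyshev,
\[\Pr(\nu\le n_0)\le\Pr(O\ge\ell/2)+\Pr(Z\ge\ell/4)\le c/\ell .\]
On this event we bound the squared error by $\Gamma^2$. On its complement $\nu\ge\ell/(8\Gamma)$, and \eqref{eq:tele} gives the required bound.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}
\begin{IEEEproof}
Fix a block $I\ni S_k$. Put $u=v_I-\gamma_k$, $x=\eta u\xi_k$ and $y=\eta u\sigma$. Then $|y|\le\frac1{20}$ and $f_k(I)=1+x+\frac12x^2-\frac12y^2$. For all real $x$,
\[1+x+\tfrac12x^2\ge\tfrac12,\qquad(1+x+\tfrac12x^2)(1-x+\tfrac12x^2)=1+\tfrac14x^4\ge1 .\]
Together with $1-x+\frac12x^2\le e^{-x+x^2/2}$ and $1-y^2\ge e^{-2y^2}$, these give
\begin{equation}\label{eq:logf}
f_k(I)\ge(1+x+\tfrac12x^2)(1-y^2)\ge\exp\big(x-\tfrac12x^2-2y^2\big).
\end{equation}

Let $\bar f_k$ be the weighted average of $f_k(I)$ over the blocks $I\ni S_k$. The linear term averages to zero by the choice of $\gamma_k$. Hence
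\begin{equation}\label{eq:fbar}
\bar f_k-1=\tfrac12\eta^2s_k^2(\xi_k^2-\sigma^2),
\end{equation}
where $s_k^2\le\Gamma^2$ is the weighted variance of the candidates, which is $\mathcal{F}_{k-1}$-measurable. By \eqref{eq:slope}, $\E_k[\bar f_k-1]\le0$.

A hand-over does not increase the total weight of the current blocks, because an ending block passes one third of its weight to at most three blocks. After the $N$-th reweighting, the total weight is therefore at most $\prod_{k\le N}\bar f_k$. Following the hand-overs along $\mathcal{I}$ shows that the weight of $I_N$ at that moment is at least $3^{-|\mathcal{I}|}\prod_{k\le N}f_k(I_k)$. Taking logarithms,
\begin{equation}\label{eq:pot}
\sum_{k\le N}\ln f_k(I_k)\le|\mathcal{I}|\ln3+\sum_{k\le N}(\bar f_k-1).
\end{equation}

Let $e_k=\gamma_k^*-\gamma_k$ and $z_k=v_{I_k}-\gamma_k^*$. For $I=I_k$ we have $u=e_k+z_k$. By \eqref{eq:logf}, \eqref{eq:slope} and $\frac52\eta\sigma^2=\frac18$,
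\begin{align}
\E_k[\ln f_k(I_k)]&\ge\eta\Big(m\,e_k(e_k+z_k)-\tfrac18(e_k+z_k)^2\Big)\nonumber\\
&\ge\eta\Big(\tfrac m2(e_k^2-z_k^2)-\tfrac14(e_k^2+z_k^2)\Big)
\ge\eta\Big(\tfrac14e_k^2-\big(\Gamma+\tfrac14\big)z_k^2\Big).\label{eq:drift}
\end{align}
Take expectations in \eqref{eq:pot}, using $N\le2T+1$ and $\{k\le N\}\in\mathcal{F}_{k-1}$. We obtain
\[\E\sum_{k\le N}e_k^2\le\frac{4\ln3}{\eta}|\mathcal{I}|+(4\Gamma+1)\,\E\sum_{k\le N}z_k^2,\]
which is the claim.
\end{IEEEproof}

\begin{remark}\label{rem:unknown}
Suppose, as in \cite{tang22}, that $D\le B$ with $B$ unknown and that a bound $\E[D^2]\le M_{\mathrm{ub}}$ is known. Take $\Gamma=(2C+M_{\mathrm{ub}})^{1/2}$. In frame $k$, replace $\sigma$ and $\eta$ by $\sigma_k=\Gamma^2+B_k^2$ and $\eta_k=1/(20\sigma_k^2)$, where $B_k=2\max\{1,D_1,\dots,D_{k-1}\}$. Then $|\xi_k|\le\sigma_k$ unless $D_k>B_k$, and the latter happens at most $\log_2B$ times. Each such frame adds a bounded amount to \eqref{eq:fbar} and to the term $x^2/2$ in \eqref{eq:logf}. The $\eta_k$ are $\mathcal{F}_{k-1}$-measurable and lie between two positive constants. So summing \eqref{eq:drift} proves Lemma~\ref{lem:agg} as before. The other arguments use the fourth moment bound only through constants. Hence Theorem~\ref{thm:upper} and Corollary~\ref{cor:iid} hold for this variant, with $c$ depending on $(C,M_{\mathrm{ub}},B)$.
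\end{remark}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
\begin{IEEEproof}
Write $\Psi=\Psi_T(\phi)$. If finitely many closed intervals $U_i$ have disjoint interiors and $0<a_i<\omega(U_i)$, then
\begin{equation}\label{eq:pack}
\sum_i\phi(a_i)\le1 .
\end{equation}
To see this, choose two points of each $U_i\cap[0,T]$ at $\rho$-distance more than $a_i$, and apply Definition~\ref{def:class}.

For $a\in(0,1]$ with $\phi(a)\le1$, let $n(a)$ be the largest $n$ such that $(n,a)$ is admissible. Then
\begin{equation}\label{eq:na}
n(a)=\lfloor T\rfloor\qquad\text{or}\qquad1/n(a)\le2\phi(a).
\end{equation}

\textit{Bound on $\Lambda_T$.} Put $a_j=\frac12\omega([j,j+1])$, and omit the indices with $a_j=0$. By \eqref{eq:Psi} and \eqref{eq:na},
\[a_j\le\frac{\Psi}{n(a_j)}\le\Psi\Big(\frac1{\lfloor T\rfloor}+2\phi(a_j)\Big).\]
Summing and using \eqref{eq:pack} gives $\Lambda_T/2\le4\Psi$.

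\textit{Bound on $H_T$.} Let $\ell_0=T/(2\Psi)$. At most $T/\ell$ blocks of a given length $\ell\ge2$ meet $[0,T)$. So at most $2T/\ell_0=4\Psi$ of the rough blocks counted by $H_T$ are longer than $\ell_0$.

Go through the remaining ones in order of increasing length. Select a block $Q$ whenever $3Q$ is disjoint from the triples of all blocks selected before. For each remaining block $I$ there is then a selected $Q$ with $|Q|\le|I|$ and $3Q\cap3I\ne\emptyset$. Given $Q$ and the length of $I$, there are at most seven such $I$. Therefore
\begin{equation}\label{eq:H}
H_T\le4\Psi+7\sum_{Q\text{ selected}}\log_2(2r_Q),\qquad r_Q:=\ell_0/|Q|\ge1 .
\end{equation}

Put $a_Q=|Q|^{-1/2}$. Roughness means that $a_Q<\omega(3Q)$, so $\sum_Q\phi(a_Q)\le1$ by \eqref{eq:pack}. Fix a selected $Q$ and let $n=n(a_Q)$. Since $Ta_Q^2=2\Psi r_Q$, definition \eqref{eq:Psi} gives
\[n\ln(1+2\Psi r_Q/n)\le\Psi .\]
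The left side is increasing in $n$, and it would be at least $\Psi\ln3>\Psi$ at $n=\Psi$. Hence $n<\Psi$, and consequently $n\ln(1+2r_Q)\le\Psi$.

Moreover, $T\ge Ta_Q^2\ge2\Psi$, so $n<T/2\le\lfloor T\rfloor$. The second alternative in \eqref{eq:na} must therefore hold, and $\ln(2r_Q)\le2\Psi\phi(a_Q)$. Substituting into \eqref{eq:H} gives $H_T\le(4+14/\ln2)\Psi\le25\Psi$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
Fix a policy $\pi$. Let $\mathcal{R}\ge0$ be the supremum of its regret over the piecewise constant channels in $\mathcal{P}_T(\phi)$ with delays at most $b:=\Gamma+1$. Static channels belong to every class $\mathcal{P}_T(\phi)$. If $(n,a)$ is admissible, then $\mathcal{P}_T(\phi)$ also contains every right-continuous piecewise constant channel with at most $n$ changes and $\rho\le a$ throughout.

We show that, for $T\ge T_0$ and every admissible $(n,a)$,
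\begin{subequations}
\begin{align}
na&\le c(\mathcal{R}+1),\label{eq:lb1}\\
n\ln(1+Ta^2/n)&\le c(\mathcal{R}+1+na),\label{eq:lb2}
\end{align}
and that, whether or not an admissible pair exists,
\begin{equation}
\ln T\le c(\mathcal{R}+1).\label{eq:lb3}
\end{equation}
\end{subequations}
Together these give $\Psi_T(\phi)\le c(\mathcal{R}+1)$. Since $\Psi_T(\phi)\ge\ln T$, the additive constant is absorbed by enlarging $T_0$.

Fix $d\in(1,M^{1/4})$. Below, $\kappa>0$ is a sufficiently small constant that depends only on $(C,M)$.

\textit{Proof of \eqref{eq:lb1}:} Consider the static channel whose delay always equals $d$. Let $\gamma^\circ$ be its root, $h^\circ=\gamma^\circ+d$ and $\lambda=\max\{d,\gamma^\circ\}>1$. The root equation gives $\lambda d+\frac12\lambda^2+C=h^\circ\lambda$.

Let $r=\lfloor n/(4\lambda)\rfloor$. For $u\in[0,1]$, put $t_i=i\lambda+u$. Define the channel $\sP^u$ to have deterministic delay $d-\kappa a$ in the windows $[t_i,t_i+\frac1{8T})$, $1\le i\le r$, and delay $d$ elsewhere. For $\kappa\le\min\{d-1,\frac12\}$, it satisfies Assumption~\ref{as:mom}, and $\rho\le a$ by Lemma~\ref{lem:root}. It has $2r\le n$ changes, so $\sP^u\in\mathcal{P}_T(\phi)$.

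An informed sensor can sample at times $0,t_1,t_2,\dots$. On the static channel this costs at most $h^\circ T+c$. For large $T_0$, the frames starting at $t_1,\dots,t_r$ end before $T$. By \eqref{eq:area}, each of them costs at least $\kappa a$ less on $\sP^u$. Thus
\[J_T^*(\sP^u)\le h^\circ T+c-r\kappa a .\]

Now fix the seed of $\pi$ and run it on the static channel. By Theorem~\ref{thm:reduce}, its cost is at least $h^\circ T-c$. It takes at most $2T$ samples before $T$. A given instant lies in a window for a set of $u$ of measure at most $2/(8T)$. So, for a set of $u$ of measure at least $\frac12$, all these samples miss the windows. In that case the run on $\sP^u$ is identical to the static run.

By Fubini's theorem, there is a $u$ for which this happens with probability at least $\frac12$ over the seed. For every other seed, the cost is still at least $J_T^*(\sP^u)$. Hence $\mathcal{R}\ge\frac12(r\kappa a-c)$, which gives \eqref{eq:lb1}.

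\textit{Proof of \eqref{eq:lb2} and \eqref{eq:lb3}:} Let $\mathsf{Q}_p$ put mass $\alpha$ at $\frac14$, mass $p$ at $b$, and the remaining mass at $d$. Choose $\alpha\in(0,\frac16]$ so small that Assumption~\ref{as:mom} holds for all $p\in[\alpha,2\alpha]$. On this range, the Fisher information $\mathsf{I}(p)=p^{-1}+(1-\alpha-p)^{-1}$ is at most $c$. Let $\psi(p)$ be the root associated with $\mathsf{Q}_p$. Since $d,\psi\le\Gamma=b-1$, implicit differentiation gives
\[\psi'(p)=\frac{(b-\psi)^2-((d-\psi)^+)^2}{2\,\E_{\mathsf{Q}_p}[\max\{D,\psi\}]}\in\Big[\frac1{4\Gamma},\frac{b^2}2\Big].\]
The mean of $\mathsf{Q}_p$ is affine in $p$. So for small $\kappa\le\alpha$, any two of these distributions with parameters in $[\alpha,\alpha+\kappa a]$ are within $\rho$-distance $a$.

Let $\ell_1=b+8\Gamma$, and let $r$ now be any integer with $1\le r\le T/(2\ell_1)$. Split $[0,T)$ into $r$ equal half-open segments, and put $n_1=\lfloor T/(2\ell_1r)\rfloor\ge1$. Draw $p_1,\dots,p_r$ independently from the density
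\[g(p)=\frac2{\kappa a}\sin^2\Big(\frac{\pi(p-\alpha)}{\kappa a}\Big),\qquad p\in[\alpha,\alpha+\kappa a].\]
It satisfies $\int(g')^2/g\le c/a^2$. Use the distribution $\mathsf{Q}_{p_i}$ on segment $i$, and continue the last one from time $T$ on. Then $\Lambda_T\le2ra$. From here on, expectations include the draw of the $p_i$.

We realize the delays as follows. Given the $p_i$, take independent variables $D_{ij}\sim\mathsf{Q}_{p_i}$, and give delay $D_{ij}$ to the $j$-th packet sampled in segment $i$. Let $\hat\gamma_{ij}$ be the length that the cut policy would give to this frame if its delay were $\frac14$, projected onto $[\frac12,\Gamma]$. If there is no such frame, put $\hat\gamma_{ij}=\frac12$. Then $\hat\gamma_{ij}$ is a function of $D_{i1},\dots,D_{i,j-1}$ and of variables independent of $(p_i,D_{i1},D_{i2},\dots)$, namely the seed and the delays of the earlier segments.

We use the van Trees inequality \cite{gill}. It applies to a smooth family, an absolutely continuous prior density $g$ that vanishes at its endpoints, and a continuously differentiable $\psi$. It states that every estimator $\hat\gamma$ based on $j-1$ i.i.d.\ observations satisfies
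\[\E[(\hat\gamma-\psi(p))^2]\ge\frac{(\E[\psi'(p)])^2}{(j-1)\E[\mathsf{I}(p)]+\int(g')^2/g}.\]
The event $\{D_{ij}=\frac14\}$ has probability $\alpha$ and is independent of $(\hat\gamma_{ij},p_i)$. Therefore the random variable
\[\Delta:=\sum_{i=1}^r\sum_{j=1}^{n_1}\ind\{D_{ij}=\tfrac14\}\,(\hat\gamma_{ij}-\psi(p_i))^2\]
satisfies
\begin{equation}\label{eq:vt}
\E[\Delta]\ge c'r\sum_{j=1}^{n_1}\frac1{j-1+a^{-2}}\ge c'r\ln(1+n_1a^2).
\end{equation}

We next compare $\Delta$ with the frame losses. If frame $(i,j)$ exists and has delay $\frac14<\psi(p_i)$, its loss is at least $\frac12(\hat\gamma_{ij}-\psi(p_i))^2$. So the existing frames contribute at most $2\sum_{k\le N}G_k$ to $\Delta$.

Call a segment \emph{deficient} if fewer than $n_1$ frames start in it. At most $n_1$ frames overlap such a segment. Frames longer than $\ell_1$ must then cover at least half of it, which is a length of at least $n_1$. Each such frame has $W_k>8\Gamma$, so $G_k\ge L_k$ by \eqref{eq:G3}. It follows that $n_1$ times the number of deficient segments is at most $\sum_{k\le N}G_k$. The missing frames thus contribute at most $\Gamma^2\sum_{k\le N}G_k$ to $\Delta$.

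Hence $\Delta\le(2+\Gamma^2)\sum_{k\le N}G_k$. We also have $n_1\ge T/(4\ell_1r)$, and $\ln(1+\theta x)\ge\theta\ln(1+x)$ for $\theta\in[0,1]$ and $x\ge0$. Combining these facts with \eqref{eq:vt} and \eqref{eq:sandwich}, we get
\[r\ln(1+Ta^2/r)\le c(\mathcal{R}+1+ra)\]
whenever the constructed channels lie in $\mathcal{P}_T(\phi)$.

With $r=1$ and $a=1$ the channels are static, and we obtain \eqref{eq:lb3}. For an admissible $(n,a)$, take $r=\min\{n,\lfloor T/(2\ell_1)\rfloor\}$. Then $n/(4\ell_1)\le r\le n$ for $T\ge2\ell_1$, and we obtain \eqref{eq:lb2}.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:iid}}\label{app:iid}
\begin{IEEEproof}
A static channel has $\Lambda_T=0$ and lies in the class with $\Psi_T(\phi)=\ln T$. The first bound therefore follows from \eqref{eq:upper} and Corollary~\ref{cor:reduce}.

For the second bound, we work without the cut. By \eqref{eq:area}, \eqref{eq:G1} and \eqref{eq:G2},
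\[\E\sum_{k\le K}(X_k+C-h^*L_k)=\E\sum_{k\le K}G_k-\oD\,\E[L_K]\le\tfrac12\E\sum_{k\le K}(\gamma_k-\gamma^*)^2 .\]
Take $T=2\Gamma K^2$. Since $\E[S_K]\le2\Gamma K$, Markov's inequality gives $\Pr(N<K)\le1/K$. By \eqref{eq:track}, the last expected sum is at most $c\ln T+\Gamma^2\le c(1+\ln K)$. Dividing by $\E\sum_{k\le K}L_k\ge K$ proves the second bound.

Finally, by \eqref{eq:G1} and \eqref{eq:G2}, a stationary threshold $\gamma$ has long-run gap $\E[G_1]/\E[L_1]\le\frac12(\gamma-\gamma^*)^2$. The longest block containing $t\ge1$ has length greater than $t/2$. Lemma~\ref{lem:cand}, applied with any horizon $T>t$, gives the last claim.
\end{IEEEproof}

\end{document}
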